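# Multiclass classification with bandit feedback: a short proof of the Confidit regret bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the $\mathcal O(\sqrt T\log T)$ regret bound of Crammer and Gentile for their multiclass bandit algorithm Confidit. The algorithm, its confidence widths and the assumptions are unchanged, and the bound comes with leading constant 2. The proof expands the squared estimation error around the midpoint of the two possible updates. The result is affine in a random sign, and the cost of applying Hoeffding's lemma to that sign is exactly offset by the growth of the correlation matrix. Markov's inequality then validates the widths. No regression loss bound, variance estimate, martingale tail inequality or Gaussian mixture is needed.

**Keywords** Bandit feedback · Confidence ellipsoid · Exponential potential

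## 1 Introduction

A help desk forwards each incoming request to one of $K$ departments. The department either accepts the request or returns it, without saying where it should have gone. To improve its routing, the desk must sometimes try a department that is not its current best guess.

This is multiclass classification with bandit feedback (Kakade et al. 2008). Crammer and Gentile (2013) studied it with adversarial instances and labels drawn from a linear probabilistic model. Their main theorem states that the upper-confidence algorithm Confidit has regret $\mathcal O(\sqrt T\log T)$ with high probability. The substance of the theorem is that the widths built into the algorithm cover its estimation errors. We show that this follows from a few lines of algebra about a single update.

**Related work** The original proof validates the widths in five lemmas. They bound the estimation error by a difference of cumulative square losses, using identities of Azoury and Warmuth (2001). They then estimate the conditional mean and variance of that difference, and apply the Freedman-type inequality of Kakade and Tewari (2008). Gentile and Orabona (2012) extend this analysis to multilabel prediction. Earlier, Dani et al. (2008) followed the squared Mahalanobis error of least squares from round to round, as we do, and controlled it with Freedman's inequality.

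The standard tool today is the self-normalized bound of Abbasi-Yadkori et al. (2011), proved by mixing supermartingales against a Gaussian. It does not directly apply to Confidit, whose repeated projections make the estimate a nonlinear function of the noise. Its log-determinant term is also larger than the corresponding term in Confidit's widths (Sect. 5.5). Zhang et al. (2025) handle constrained one-pass estimators by introducing a mix loss.

The closest approach to ours is the online-to-confidence-set conversion (Abbasi-Yadkori et al. 2012; Clerico et al. 2025). It combines a deterministic regret bound for online prediction with an exponential supermartingale for the excess loss. Chen et al. (2026) derive self-normalized inequalities in this way and relate them to the forecaster of Vovk (2001) and Azoury and Warmuth (2001). The midpoint in our proof is that forecaster's weight vector, computed from the projected iterate. Our lemma can thus be read as the two halves of a conversion merged within one round. Once they are merged the losses cancel, and no regression bound has to be proved or adapted to projections. The final passage from valid widths to regret is the usual optimism and determinant argument (Auer 2002; Dani et al. 2008), which we include in full.

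**Our results** We prove Theorem 1 of Crammer and Gentile (2013) for the unmodified algorithm, for every $\alpha\in[0,1]$, against adaptive adversaries and for all horizons simultaneously. The proof occupies Sects. 5.1 and 5.2 and has one lemma. Its only probabilistic tools are Markov's inequality, a union bound, and Hoeffding's lemma for one random sign, whose one-line proof we recall. Their low-noise corollary and their theorem on general label distributions follow with little extra work. The argument also bypasses a step of the original proof that can fail when $\alpha<1$.

## 2 The multiclass bandit setting

In round $t=1,2,\dots$ an adversary, who may use the whole past, presents $x_t\in\mathbb R^d$ with $\|x_t\|=1$. The learner outputs $\hat y_t\in\{1,\dots,K\}$ and is told only whether $\hat y_t$ equals the label $y_t$. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $x_t$ and all earlier instances, labels and coin flips.

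Let $z_{i,t}\in\mathbb R^{dK}$ contain $x_t$ in its $i$-th block and zeros elsewhere. The labels follow the model

$$
\mathbb P_t(y_t=i)=\frac{\alpha+\Delta_{i,t}}{1+\alpha},\qquad \Delta_{i,t}=U^\top z_{i,t}, \tag{1}
$$

where $\alpha\in[0,1]$ is known and $U\in\mathbb R^{dK}$ is fixed and unknown. Since (1) defines a probability vector, $U$ belongs to the closed convex set

$$
C_t=\Big\{W\in\mathbb R^{dK}:\ W^\top z_{i,t}\ge-\alpha\ \text{ for all } i,\quad \sum_{i=1}^K W^\top z_{i,t}=1+\alpha-K\alpha\Big\}.
$$

The Bayes prediction is $b_t=\arg\max_i\Delta_{i,t}$, with ties broken by a fixed rule here and below. The regret is

$$
R_T=\sum_{t=1}^T\big(\mathbb P_t(y_t\ne\hat y_t)-\mathbb P_t(y_t\ne b_t)\big).
$$

Under (1), its $t$-th term equals

$$
G_t=\frac{\Delta_{b_t,t}-\Delta_{\hat y_t,t}}{1+\alpha}\ge0 .
$$

## 3 The Confidit algorithm

Figure 1 gives the algorithm. It maintains a weight vector $W_t$ and a positive definite matrix $A_t$, which is block diagonal with $d\times d$ blocks $A_{1,t},\dots,A_{K,t}$. We write $\|v\|_A^2=v^\top Av$, and $|A|$ for the determinant of $A$.

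> **Parameters:** $\alpha\in[0,1]$, $\delta\in(0,1)$.
>
> **Initialization:** $A_0=(1+\alpha)^2I$, $W_0=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Receive $x_t$ and project: $W'_{t-1}=\arg\min_{W\in C_t}\|W-W_{t-1}\|_{A_{t-1}}$.
> 2. Output $\hat y_t=\arg\max_i(\hat\Delta_{i,t}+\epsilon_{i,t})$, where $\hat\Delta_{i,t}=z_{i,t}^\top W'_{t-1}$ and
> $$\epsilon_{i,t}=(1+\alpha)\sqrt{\rho_t}\,\|z_{i,t}\|_{A_{t-1}^{-1}},\qquad \rho_t=\|U\|^2+\sum_{s<t}r_s+18\log\frac{t+4}{\delta}.$$
> 3. If $\hat y_t=y_t$, set $\beta_t=1$. Otherwise flip a fresh coin, and set $\beta_t=1$ with probability $(1-\alpha)/2$ and $\beta_t=-1$ with probability $(1+\alpha)/2$.
> 4. With $z_t=z_{\hat y_t,t}$, set
> $$A_t=A_{t-1}+z_tz_t^\top,\qquad W_t=A_t^{-1}(A_{t-1}W'_{t-1}+\beta_tz_t),\qquad r_t=z_t^\top A_t^{-1}z_t .$$

**Fig. 1** Confidit. In the notation of Crammer and Gentile (2013), $X_t=\beta_tz_t$ and $\eta_t=(1+\alpha)^2\rho_t/2$

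As in the original, a known upper bound may replace $\|U\|$, both in $\rho_t$ and in the regret bounds.

The coin in Step 3 is designed to make $\beta_t$ an unbiased observation of the chosen score. With $p=\mathbb P_t(y_t=\hat y_t)$, model (1) gives

$$
\mathbb E_t[\beta_t]=p-\alpha(1-p)=(1+\alpha)p-\alpha=U^\top z_t. \tag{2}
$$

## 4 Regret bounds

The bounds are expressed through

$$
B_1=1+(1+\alpha)^{-2},\qquad B_2=\|U\|^2+18\log\frac{T+4}{\delta},\qquad B_3=\log\frac{|A_T|}{|A_0|}=\sum_{i=1}^K\log\frac{|A_{i,T}|}{|A_{i,0}|}.
$$

The three statements below carry the same numbers as their counterparts in Crammer and Gentile (2013).

**Theorem 1** *In the setting of Sect. 2, with probability at least $1-\delta$, Confidit satisfies, for all $T\ge1$ simultaneously,*

$$
R_T\le2\sqrt{B_1T\,B_3(B_2+B_3)}\le2\sqrt{B_1T}\,\big(\sqrt{B_2B_3}+B_3\big).
$$

*Moreover, $B_3\le dK\log\big(1+\frac{T}{dK(1+\alpha)^2}\big)$ always holds.*

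### 4.1 Low noise

A gap between the two best scores makes the regret polylogarithmic.

**Corollary 1** *Suppose also that $\Delta_{b_t,t}-\Delta_{i,t}>\gamma>0$ for all $t$ and all $i\neq b_t$. Then with probability at least $1-\delta$, for all $T\ge1$,*

$$
R_T\le\frac{4(1+\alpha)B_1}{\gamma}\,B_3(B_2+B_3).
$$

### 4.2 Arbitrary label distributions

Now drop the requirement that the labels follow (1). Keep the assumption $U\in C_t$ and the definitions of $\Delta_{i,t}$, $b_t$, $G_t$ and $R_T$. Put

$$
q_t=\max_i\Big|\mathbb P_t(y_t=i)-\frac{\alpha+\Delta_{i,t}}{1+\alpha}\Big|,
$$

and let $Q_t\ge\sum_{s\le t}q_s$ be a known nondecreasing sequence. *Modified Confidit* uses $\rho_t+2Q_{t-1}$ in place of $\rho_t$.

**Theorem 2** *With probability at least $1-\delta$, Modified Confidit satisfies, for all $T\ge1$,*

$$
R_T\le2Q_T+2\sqrt{B_1T\,B_3(B_2+B_3+2Q_T)}.
$$

## 5 Proofs

We first show that an update multiplies an exponential moment of the estimation error by at most $e^{r_t/2}$. All three results follow from this computation.

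### 5.1 Analysis of one update

A random sign $\beta\in\{-1,1\}$ with mean $\mu$ satisfies Hoeffding's (1963) bound

$$
2\log\mathbb E\,e^{\beta g}\le2\mu g+g^2\qquad\text{for all } g\in\mathbb R. \tag{3}
$$

Indeed, $f(g)=\log\mathbb E\,e^{\beta g}$ has $f(0)=0$, $f'(0)=\mu$ and $f''=1-(f')^2\le1$.

**Lemma 1** *In every round $t$,*

$$
2\log\mathbb E_t\exp\Big(\tfrac12\|W_t-U\|_{A_t}^2\Big)\le\|W'_{t-1}-U\|_{A_{t-1}}^2+r_t .
$$

*Proof* Put $v=W'_{t-1}-U$ and $\Delta=U^\top z_t$. Since $A_tU=A_{t-1}U+\Delta z_t$, Step 4 reads

$$
W_t-U=h+\beta_tA_t^{-1}z_t,\qquad\text{where}\quad A_th=A_{t-1}v-\Delta z_t .
$$

The vector $h$ and the number $g=h^\top z_t$ are determined before $\beta_t$ is drawn. As $\beta_t^2=1$,

$$
\|W_t-U\|_{A_t}^2=\|h\|_{A_t}^2+2\beta_tg+r_t .
$$

By (2) and (3), the left side of the lemma is therefore at most $\|h\|_{A_t}^2+2\Delta g+g^2+r_t$. The definitions of $h$ and of $A_t$ give, respectively,

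$$
\Delta g=h^\top A_{t-1}v-\|h\|_{A_t}^2,\qquad g^2=\|h\|_{A_t}^2-\|h\|_{A_{t-1}}^2 .
$$

Hence

$$
\|h\|_{A_t}^2+2\Delta g+g^2=2h^\top A_{t-1}v-\|h\|_{A_{t-1}}^2\le\|v\|_{A_{t-1}}^2,
$$

where the last step is $\|v-h\|_{A_{t-1}}^2\ge0$. $\square$

### 5.2 Proof of Theorem 1

*The widths are valid.* Projection onto a closed convex set does not increase the distance to any point of the set, so $\|W'_{t-1}-U\|_{A_{t-1}}\le\|W_{t-1}-U\|_{A_{t-1}}$. By Lemma 1, the potential

$$
\Phi_t=\exp\Big(\tfrac12\Big(\|W_t-U\|_{A_t}^2-\|U\|_{A_0}^2-\sum_{s\le t}r_s\Big)\Big)
$$

thus satisfies $\mathbb E_t\Phi_t\le\Phi_{t-1}$, and so $\mathbb E\,\Phi_t\le\Phi_0=1$. By Markov's inequality, $\Phi_{t-1}\le((t+4)/\delta)^9$ holds for all $t\geq 1$ outside an event of probability at most $\sum_{t\ge1}(\delta/(t+4))^9<\delta$. We work outside that event from now on. Taking logarithms and using $\alpha\ge0$,

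$$
\|W'_{t-1}-U\|_{A_{t-1}}^2\le(1+\alpha)^2\|U\|^2+\sum_{s<t}r_s+18\log\frac{t+4}{\delta}\le(1+\alpha)^2\rho_t. \tag{4}
$$

The Cauchy–Schwarz inequality now gives $|\hat\Delta_{i,t}-\Delta_{i,t}|\le\epsilon_{i,t}$ for all $i$ and $t$.

*Regret in one round.* By the choice of $\hat y_t$,

$$
\Delta_{b_t,t}\le\hat\Delta_{b_t,t}+\epsilon_{b_t,t}\le\hat\Delta_{\hat y_t,t}+\epsilon_{\hat y_t,t}\le\Delta_{\hat y_t,t}+2\epsilon_{\hat y_t,t}.
$$

Also $A_t\preceq A_{t-1}+I\preceq B_1A_{t-1}$, because $\|z_t\|=1$ and $A_{t-1}\succeq(1+\alpha)^2I$. Thus $A_{t-1}^{-1}\preceq B_1A_t^{-1}$, and

$$
G_t^2\le4\rho_t\,z_t^\top A_{t-1}^{-1}z_t\le4B_1\rho_t\,r_t .
$$

*Summation.* Multiplying the relations $|A_{t-1}|/|A_t|=|I-A_t^{-1}z_tz_t^\top|=1-r_t\le e^{-r_t}$ gives $\sum_{t\le T}r_t\le B_3$. In particular $\rho_t\le B_2+B_3$ for $t\le T$, so

$$
\sum_{t=1}^TG_t^2\le4B_1B_3(B_2+B_3). \tag{5}
$$

The regret bound follows from $R_T^2\le T\sum_{t\le T}G_t^2$. Finally, the $dK$ eigenvalues of $A_T/(1+\alpha)^2$ have product $e^{B_3}$ and sum $dK+T/(1+\alpha)^2$. The AM–GM inequality gives the bound on $B_3$. $\square$

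### 5.3 Proof of Corollary 1

Each $G_t$ is either zero or larger than $\gamma/(1+\alpha)$. Hence $G_t\le(1+\alpha)G_t^2/\gamma$, and (5) applies. $\square$

### 5.4 Proof of Theorem 2

The computation in (2) now gives $|\mathbb E_t\beta_t-\Delta|\le(1+\alpha)q_t$. Applying (3) in the proof of Lemma 1 therefore costs an extra $2(1+\alpha)q_t|g|$. Since $h+U=A_t^{-1}A_{t-1}W'_{t-1}=(I-A_t^{-1}z_tz_t^\top)W'_{t-1}$, we have

$$
g=(1-r_t)\hat\Delta_{\hat y_t,t}-\Delta .
$$

Vectors in $C_t$ have all their scores in $[-\alpha,1]$. This interval contains $0$, and $0\le r_t<1$, so both $(1-r_t)\hat\Delta_{\hat y_t,t}$ and $\Delta$ lie in it. Thus $|g|\le1+\alpha$, and Lemma 1 holds with $r_t+2(1+\alpha)^2q_t$ in place of $r_t$.

Make the same replacement in $\Phi_t$. Then Sect. 5.2 gives $\|W'_{t-1}-U\|_{A_{t-1}}^2\le(1+\alpha)^2(\rho_t+2Q_{t-1})$ for all $t$, with probability at least $1-\delta$. The modified widths are therefore valid, and (5) holds with $B_2+2Q_T$ in place of $B_2$. The regret in round $t$ is at most $G_t+2q_t$, and Cauchy–Schwarz concludes as before. $\square$

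### 5.5 Remarks on the widths

The widths are part of the algorithm, so their constants cannot be absorbed into the $\mathcal O(\cdot)$ of the regret bound. At $\alpha=0$ they allot the coefficient $1$ to $\sum_sr_s$, which is what Lemma 1 delivers. Two other routes lose too much at this point.

First, the proof of Lemma 2 in Crammer and Gentile (2013) produces the terms $(\beta_s-\hat\Delta_{\hat y_s,s})^2r_s$ and bounds the squared residual by $(1+\alpha)^2$. This is correct for $\alpha=1$, but can fail for $\alpha<1$ when $\beta_s=-1$. For example, if $\alpha=0$ and $K=2$, the first projection makes both scores $1/2$, and $\beta_1=-1$ gives a squared residual of $9/4$. Replacing only their concentration step by a more recent one leaves this difficulty in place. Theorem 1 shows that their statement is nevertheless true as published.

Second, the Gaussian-mixture bound has $\log(|A_t|/|A_0|)$ in place of $\sum_{s\le t}r_s$. For $\alpha=0$ and $t\le d$ orthonormal instances, these equal $t\log2$ and $t/2$ respectively. In high dimension their difference exceeds the logarithmic slack in the widths.

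## 6 Conclusions and open problems

The regret bound for Confidit reduces to one inequality about one update, and that inequality needs no bound on the predictions. This has two further consequences.

First, Theorem 1 and Corollary 1 remain true if the projection is omitted, since their proofs use only that it does not move the weights away from $U$. This covers the projection-free, full-matrix variant tested by Crammer and Gentile (version 3 in their Table 2).

Second, $\Phi_t$ is a nonnegative supermartingale starting at $1$, so Ville's (1939) inequality gives $\mathbb P(\sup_t\Phi_t\ge1/\delta)\le\delta$. Using it instead of Markov's inequality allows the logarithmic terms in $\rho_t$ and $B_2$ to be lowered to $2\log(1/\delta)$.

Two cases remain outside the argument. For $-1<\alpha<0$, Lemma 1 still holds but the last inequality in (4) does not, so the original widths are not certified. The diagonal variant used in practice is not covered either, because the cancellation in Lemma 1 relies on the rank-one update of $A_t$.
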